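# Small Invariant Relaxations Cannot Improve the Worst-Case Ratio of the Van der Veen Bound for the Symmetric Circulant Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

For the symmetric circulant traveling salesman problem (SCTSP) with nonnegative distances, the closed-form bound of Van der Veen is always within a factor two of the optimal value. In the experiments of [E. de Klerk and C. Dobre. A comparison of lower bounds for the symmetric circulant traveling salesman problem. *Discrete Applied Mathematics*, **159**:1815–1826, 2011], neither the Held-Karp relaxation, nor a semidefinite relaxation, nor the two together gave a better bound. We show that much larger relaxations do essentially no better in the worst case.

For every $\varepsilon>0$ there is a $c>0$ such that, for every sufficiently large power of two $n$, an explicit non-metric circulant instance on $n$ cities has the following properties. Its optimal value is at least $2-\varepsilon$ times the Van der Veen bound. Up to level $c\sqrt n$, the Lasserre hierarchy over the Held-Karp relaxation gives at most $1+\varepsilon$ times that bound. So does every linear or semidefinite relaxation of size at most $2^{c\sqrt n}$ that is invariant under renumbering the cities. Without invariance, the same holds for almost all numberings.

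The proof finds all odd cuts of a perfect matching problem among the renumberings of one circulant matrix, and then applies known lower bounds for matching. For general semidefinite relaxations, the matching bound comes from a recent preprint.

**Keywords:** traveling salesman problem, circulant matrices, semidefinite programming, Lasserre hierarchy, extended formulations

**AMS classification:** 90C22, 90C27

## 1 Introduction

A symmetric matrix $D$ with rows and columns indexed by $\mathbb Z_n$ is *circulant* if $D_{uv}$ depends only on $u-v$. The symmetric circulant traveling salesman problem (SCTSP) asks for the length $OPT$ of a shortest tour when the distances form such a matrix. Throughout, distances are nonnegative but need not satisfy the triangle inequality.

The cyclic symmetry makes several related questions easy. For example, the bottleneck problem is solvable in polynomial time [2], and so is the case of two stripes of finite cost [7]. One may therefore hope that convex relaxations of the TSP are unusually strong on circulant instances.

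De Klerk and Dobre [11] compared four lower bounds: the 1-tree bound ($1T$), the bound of Van der Veen [18] ($VdV$), the Held-Karp bound ($HK$), and the semidefinite programming (SDP) bound of [12]. They reduced the last one to a linear program (LP) by symmetry, and proved $1T\le VdV\le HK$. In their experiments the SDP never exceeded $VdV$, even with the subtour elimination inequalities added.

Gutekunst and Williamson [9] later proved that $VdV=HK$ and that the worst-case ratio $OPT/HK$ is exactly 2, the upper bound being due to Gerace and Greco (see [4]). They also showed that the crown inequalities do not reduce this ratio. They then introduced the circlet inequalities [10], which close the gap on their examples. The SDP of [12] by itself has an unbounded ratio [8].

These results concern particular relaxations. Integrality gaps for a lift-and-project hierarchy [3] and for arbitrary small formulations [15] are known for the metric TSP, but not, as far as we know, for circulant instances.

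In this paper we show that the approach of [11], namely to take a relaxation of the general TSP and reduce it by symmetry, cannot beat the factor 2 at any size below $2^{c\sqrt n}$. Precisely, for each $\varepsilon>0$ there is a $c>0$ such that, for every sufficiently large power of two $n$, one circulant matrix $D$ satisfies $OPT\ge(2-\varepsilon)VdV>0$ and has the following properties.

1. The Lasserre hierarchy, applied to the complete Held-Karp relaxation, has value at most $(1+\varepsilon)VdV$ at every level $t\le c\sqrt n$.

2. Every LP or SDP relaxation of size at most $2^{c\sqrt n}$ that is invariant under renumbering the cities has value at most $(1+\varepsilon)VdV$.

3. Every LP or SDP relaxation of that size, invariant or not, has value at most $(1+\varepsilon)VdV$ on all but a fraction $2^{-c\sqrt n}$ of the renumberings of $D$.

The constant 2 is best possible, and no complexity assumption is used.

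We take the hardness of perfect matching from the literature. Item 1 uses a theorem of Grigoriev [6]. For LPs, items 2 and 3 use the extension by Braun and Pokutta [1] of a theorem of Rothvoss [17]. For SDPs they use the preprint [14].

The idea of representing perfect matchings by tours goes back to Yannakakis [19]. The difficulty here is that we may not choose the objective function freely: it must be circulant up to renumbering, and a single crossing of an odd cut must be worth as much as the whole tour. Our contribution is a family of instances and a representation that achieve this.

### Outline

Section 2 defines the bounds and states the results that we quote. In Section 3 we construct the instances and solve them. In Section 4 we relate them to perfect matchings. The main theorems are proved in Section 5, and their scope is discussed in Section 6.

### Notation and preliminaries

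The cities are the elements of $\mathbb Z_n$, and $E$ is the edge set of the complete graph on them. The edges $\{v,v+p\}$ form the *$p$-th stripe*, whose incidence vector we denote by $B_p$ ($1\le p\le n/2$). Tours are also identified with their incidence vectors.

In any graph, $\delta(S)$ is the set of edges with exactly one end in $S$, and $x(\delta(S))$ is the sum of $x_e$ over these edges. For $x\in\mathbb R^E$ we write $D(x):=\sum_{e\in E}D_ex_e$.

A permutation $\pi$ of the cities defines the *renumberings*
$$D^\pi_{uv}:=D_{\pi(u)\pi(v)},\qquad x^\pi_{uv}:=x_{\pi(u)\pi(v)}.$$
For any two permutations one has
$$D^{\pi\sigma}(x^\sigma)=D^\pi(x).\tag{1}$$

## 2 Lower bounds for SCTSP

We first recall the classical bounds, and then describe two families of stronger ones.

### 2.1 The classical bounds (1T, VdV, HK)

The bound $1T$ is the cost of the two cheapest edges at a fixed city, plus the cost of a minimum spanning tree on the other cities.

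Let $d_p$ be the cost of stripe $p$, and let $\Phi(1),\Phi(2),\dots$ list the stripes by nondecreasing cost. Put $g_0:=n$ and $g_i:=\gcd(g_{i-1},\Phi(i))$, and let $l$ be the first index with $g_l=1$. Then
$$VdV:=\sum_{i=1}^{l}(g_{i-1}-g_i)\,d_{\Phi(i)}+d_{\Phi(l)}.$$

The bound $HK$ is the minimum of $D(x)$ over the polytope
$$\mathcal P:=\{x\in[0,1]^E:\ x(\delta(v))=2\ \ \forall v,\quad x(\delta(S))\ge2\ \ \forall\,\emptyset\ne S\subsetneq\mathbb Z_n\}.$$
The integral points of $\mathcal P$ are the tours. By Theorems 2.9 and 3.1 of [9], every nonnegative symmetric circulant matrix satisfies
$$VdV=HK\le OPT\le2\,VdV.\tag{2}$$

### 2.2 The Lasserre bounds ($Las_t$)

A *pseudo-expectation of degree $2\tau$* is a linear functional $\tilde{\mathbb E}$ on the real polynomials of degree at most $2\tau$, with $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[f^2]\ge0$ whenever $\deg f\le\tau$. It *satisfies* an equation $h=0$ if $\tilde{\mathbb E}[hf]=0$ whenever $\deg h+\deg f\le2\tau$.

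**Definition 1** (cf. [13])**.** *For $t\ge1$, the bound $Las_t(D)$ is the infimum of $\tilde{\mathbb E}[D(x)]$ over the pseudo-expectations of degree $2t+2$ in the variables $x_e$ such that:*

- *the equations $x_e^2=x_e$ and $x(\delta(v))=2$ are satisfied;*
- *$\tilde{\mathbb E}[\ell f^2]\ge0$ whenever $\deg f\le t$ and $\ell$ is an affine function that is nonnegative on $\mathcal P$.*

Thus all subtour elimination inequalities are lifted. One has $HK\le Las_t\le OPT$ and $Las_t(D^\pi)=Las_t(D)$.

The *matching equations* of the complete graph $K_k$, in the variables $y_{ij}=y_{ji}$, are
$$y_{ij}^2=y_{ij},\qquad y_{ij}y_{ij'}=0\ \ (j\ne j'),\qquad y(\delta(i))=1.\tag{3}$$
They have no solution for odd $k$, but low degree does not suffice to detect this.

**Theorem 2** (Grigoriev [6]; see Potechin [16] for an explicit functional)**.** *There is an integer $\kappa\ge1$ such that, for every $\tau\ge1$ and every odd $k\ge\kappa\tau$, some pseudo-expectation of degree $2\tau$ satisfies the matching equations of $K_k$.*

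### 2.3 Relaxations of bounded size

**Definition 3.** *A relaxation is a convex set $Q\subseteq\mathbb R^E$ that contains all tours. Its bound is $Q(D):=\inf_{x\in Q}D(x)$.*

- *It has size at most $s$ if it is an affine image of $\{Z\in L:Z\succeq0\}$, where $L$ is an affine space of real symmetric $s\times s$ matrices. The case of diagonal matrices is the LP case.*
- *It is invariant if $x^\pi\in Q$ for all $x\in Q$ and all permutations $\pi$.*

Invariance concerns only the set $Q$. The program that describes $Q$ need not have any symmetry.

The polytope $\mathcal P$ is invariant, and has polynomial size by its flow formulation [19]. The SDP of [12] and the intersection of the two are also invariant and of polynomial size. Symmetry reduction as in [11] does not change the value of a bound, so our results apply to the reduced programs too.

The *psd rank* of a nonnegative matrix $A$ is the least order of real positive semidefinite matrices $Y_i,Z_j$ with $A_{ij}=\operatorname{trace}(Y_iZ_j)$. Requiring diagonal factors gives the *nonnegative rank*. If the rows of $A$ are split into blocks, then either rank of $A$ is at most the sum of the ranks of the blocks, as one sees from block diagonal factors.

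We need the easy direction of the factorization theorem [19, 5].

**Lemma 4.** *Let $Q$ have size at most $s$, let the points $x_j$ lie in $Q$, and let the affine functions $f_i$ be nonnegative on $Q$. Then the matrix $(f_i(x_j))$ has psd rank at most $s+1$. In the LP case it has nonnegative rank at most $s+1$.*

*Proof.* Let $\varphi$ be the affine map onto $Q$, and choose feasible $Z_j$ with $\varphi(Z_j)=x_j$. Slater's condition holds relative to the smallest face of the semidefinite cone that contains the feasible set. By duality there are $Y_i\succeq0$ and $\lambda_i\ge0$ with $f_i(\varphi(Z))=\operatorname{trace}(Y_iZ)+\lambda_i$ for all feasible $Z$. The required factors are $Y_i\oplus\lambda_i$ and $Z_j\oplus1$. In the LP case we may replace $Y_i$ by its diagonal. □

For even $N$ and $0<\eta<1$, let $A_{N,\eta}$ be the matrix with a row for each odd set $U\subset\{1,\dots,N\}$, a column for each perfect matching $y$ of $K_N$, and entries
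$$A_{N,\eta}(U,y):=y(\delta(U))-\eta.$$

**Theorem 5.** *Fix $0<\eta<1$, and let the even number $N$ tend to infinity.*

1. (Braun and Pokutta [1, Theorem 3.1]) *The nonnegative rank of $A_{N,\eta}$ is $2^{\Omega(N)}$.*
2. (OpenAI [14]) *The psd rank of $A_{N,\eta}$ is $2^{\Omega(N)}$.*

## 3 A family of circulant instances

In this section we define the instances and compute their optimal values.

Let $g\ge4$ be even, let $N$ be a positive multiple of 4, and let $M\ge12N$ be an integer. Put
$$w:=2gM,\qquad b:=2w+1,\qquad n:=16gwN=32g^2MN.\tag{4}$$
The matrix $D=D_{g,N,M}$ has zero diagonal and stripe costs
$$d_p:=\begin{cases}0&\text{if }p=g\quad(\textit{ring edges}),\\ 1&\text{if }4wg\text{ divides }p\quad(\textit{chords}),\\ M&\text{if }p=b\quad(\textit{bridges}),\\ w&\text{otherwise.}\end{cases}\tag{5}$$

Since $g$ divides $w$, we have $\gcd(b,g)=1$. Every city can therefore be written uniquely as
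$$(j,z):=jb+zg,\qquad 0\le j<g,\quad z\in\mathbb Z_{16wN}.$$
The ring edges form $g$ cycles $C_0,\dots,C_{g-1}$, one for each value of $j$, which we call *rings*. A chord has both ends in the same ring. The bridges join $(j,z)$ to $(j+1,z)$ for $j<g-1$, and they join $(g-1,z)$ to $(0,z+b)$.

**Theorem 6.** *The matrix $D_{g,N,M}$ satisfies*
$$1T=(g-1)M,\qquad VdV=HK=gM,\qquad OPT=(2g-2)M.$$

The case distinction below, and the tour with $2g-2$ bridges, are familiar from two-stripe instances [7, 9]. What we must check is that the chords do not help.

*Proof.* After deleting one city, the edges of cost less than $M$ form $g$ components, each spanned by ring edges, and $g-1$ bridges connect them. This gives $1T$.

In the formula for $VdV$, stripe $g$ reduces the gcd to $g$, the chords leave it unchanged, and stripe $b$ reduces it to 1. Hence $VdV=(g-1)M+M$, and $HK$ has the same value by (2).

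To obtain a tour, start with the $g$ rings. For $j=0,\dots,g-2$, delete the edge between positions $2j$ and $2j+1$ in both $C_j$ and $C_{j+1}$, and insert the two bridges joining these rings at these positions. Each step merges one more ring, and the resulting tour has length $(2g-2)M$.

Now suppose that a tour $H$ has length less than $(2g-2)M$. This is less than $w$, so $H$ uses only ring edges, chords and bridges. Moreover, the number $k$ of its chords and bridges satisfies $k<w$.

Let $e_j$ be the number of bridges of $H$ between $C_j$ and $C_{j+1}$, with indices modulo $g$. A tour crosses every cut an even number of times, so $e_{j-1}+e_j$ is even. Thus all $e_j$ have the same parity. At most one of them is zero, because $H$ is connected. If they were even, $H$ would contain at least $2g-2$ bridges. Hence they are all odd.

The symmetric difference of $H$ and the set of all ring edges has even degrees. It consists of the $k$ chords and bridges of $H$, and of $k$ ring edges. Decompose it into cycles, and choose a cycle with an odd number of bridges between $C_0$ and $C_1$.

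Orient this cycle. The net number $\nu$ of its steps from $C_j$ to $C_{j+1}$ does not depend on $j$, and it is odd. Let $\mu$ be the number of its steps $+g$ minus the number of its steps $-g$. The steps sum to zero in $\mathbb Z_n$, and chords vanish modulo $4wg$. Therefore
$$\nu gb+\mu g\equiv0\pmod{4wg}.$$
Since $b=2w+1$ and $\nu$ is odd, this says that $\nu+\mu\equiv2w\pmod{4w}$. But $|\nu+\mu|\le2k<2w$, a contradiction. □

We now arrange the ring $C_0$ in an array with *cells*
$$[r,z]:=(0,\,4wr+z),\qquad 0\le r<4N,\quad 0\le z<4w,$$
where $r$ is the row and $z$ the column. By (5):

- consecutive cells of a row are at distance 0;
- distinct cells of a column are at distance 1;
- a cell of column 0 and a cell of column $2w-1$ are at distance $w$.

The last statement holds because the two cells lie in the same ring and $2w-1\not\equiv0,\pm1\pmod{4w}$.

The *block* is the set of cells $[r,z]$ with $r\ge2$ and $z<2w$. It has $4N-2$ rows and $2w$ columns.

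**Lemma 7.** *There is a path of length $gM+4N-1$ from $[1,0]$ to $[0,2w-1]$ whose cities are exactly those outside the block.*

*Proof.* Follow row 1 from $[1,0]$ to $[1,4w-1]$. Then cover columns $2w,\dots,4w-1$ of the rows $0,2,3,\dots,4N-1$, in this order and in alternating directions, entering each row by a chord. There are $4N-1$ such rows, an odd number. Hence we end at $[4N-1,2w]=(0,-2w)$.

Next, for $j=1,\dots,g-1$, enter $C_j$ by a bridge and visit all its cities along ring edges. Choose the directions so that the visit ends at position $-2w-1$ for odd $j$, and at position $-2w$ for even $j$.

As $g-1$ is odd, one more bridge leads to $(0,-2w-1+b)=[0,0]$. Finally, follow row 0 to $[0,2w-1]$. We have used $g$ bridges and $4N-1$ chords. □

## 4 Deriving tours from perfect matchings

In this section we construct one affine map from matchings of $K_N$ to tours. We then show that every odd cut of $K_N$ is measured by a suitable renumbering of $D$. Let
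$$\mathcal F:=\{y\ge0:\ y(\delta(i))=1,\ i=1,\dots,N\}$$
be the polytope of fractional perfect matchings of $K_N$.

Without regard to the distances, partition the $n$ cities into $4N-1$ fixed paths, called *wires*. Their ends are called *terminals*, and are named as follows:

- for $i=1,\dots,N$, a *spoke* with ends $a_i$ and $h_i$;
- for $i=1,\dots,3N-2$, a *rim wire* with ends $q_i$ and $p_{i+1}$;
- one *long wire* with ends $q_{3N-1}$ and $p_1$.

The spokes and rim wires are the *short wires*, and have $2w$ cities each. The long wire contains all remaining cities.

Define the affine map $y\mapsto x=T(y)$ by setting $x_e=1$ on the edges of the wires,
$$\begin{aligned}
x_{p_iq_i}&=1&&(N<i\le3N-1),\\
x_{p_iq_i}&=\sum_{j<i}y_{ij},\qquad x_{p_ia_i}=\sum_{j>i}y_{ij}&&(1\le i\le N),\\
x_{h_ih_j}&=x_{a_jq_i}=y_{ij}&&(1\le i<j\le N),
\end{aligned}\tag{6}$$
and $x_e=0$ elsewhere. We call the edges in (6) *links*.

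**Lemma 8.** *One has $T(\mathcal F)\subseteq\mathcal P$. In particular, $T$ maps every perfect matching to a tour.*

*Proof.* Let $y\in\mathcal F$ and $x=T(y)$. Clearly $0\le x\le1$. For $i\le N$, each of $p_i,q_i,a_i,h_i$ has degree $1+y(\delta(i))=2$. All other cities have degree 2 identically in $y$.

For distinct $i,j\le N$ we define a path $P_{ij}$ from $p_i$ to $q_i$. If $j<i$, it is the single edge $p_iq_i$. If $j>i$, it is
$$p_i,\ a_i,\ (\text{spoke }i),\ h_i,\ h_j,\ (\text{spoke }j),\ a_j,\ q_i.$$
Let $R$ consist of the rim wires, the long wire, and the edges $p_iq_i$ with $i>N$. Identifying edge sets with incidence vectors, we have
$$x=R+\sum_{i=1}^N\sum_{j\ne i}y_{ij}P_{ij}.\tag{7}$$
Indeed, the links receive the weights in (6), and the paths that contain spoke $i$ have total weight $y(\delta(i))=1$.

Let $\emptyset\ne S\subsetneq\mathbb Z_n$. Suppose first that $S$ separates two cities of $R$. If we choose one path $P_{ij}$ for each $i$, then these paths and $R$ form a closed walk through all cities of $R$. This walk crosses $\delta(S)$ at least twice. By (7), $x$ is a convex combination of the edge multiplicity vectors of such walks, so $x(\delta(S))\ge2$.

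Otherwise, after passing to the complement if necessary, $S$ contains only cities of spokes. Fix $v\in S$. The paths $P_{ij}$ through $v$ have total weight 1, and each has both ends outside $S$. Again $x(\delta(S))\ge2$.

Finally, if $y$ is integral then so is $x$, and hence $x$ is a tour. □

The next lemma is the main step of the reduction. Note that $T$ does not depend on $U$.

**Lemma 9.** *For every odd set $U\subset\{1,\dots,N\}$ there are a permutation $\pi_U$ of the cities and a number $\gamma_U\le(g+1)M$ such that*
$$D^{\pi_U}(T(y))=\gamma_U+(w-1)\,y(\delta(U))\qquad\forall\,y\in\mathcal F.\tag{8}$$

*Proof.* The complement of $U$ is odd and defines the same cut, so we may assume that $1\in U$. Because $|U|$ is odd,
$$k:=\tfrac12\,(4N-1-3|U|)$$
is an integer, and $0\le k\le2N-2$. Call the terminals
$$p_i,q_i,a_i\quad(i\in U)\qquad\text{and}\qquad p_i,q_i\quad(N<i\le N+k)$$
*left*, and all other terminals *right*. Exactly $4N-1$ of the $8N-2$ terminals are left.

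The long wire has the left end $p_1$ and the right end $q_{3N-1}$. So the short wires have equally many left and right ends in total. Consequently, there are as many short wires with two left ends as with two right ends. Pair each wire of the first kind with one of the second kind.

We define $\pi_U$ by mapping each wire, city by city, onto a path of the circulant instance. All left terminals will land in column 0, and all right terminals in column $2w-1$.

- A short wire with one left and one right end is mapped onto one row of the block, with its left end in column 0. Its length is 0.

- A pair of wires receives two rows $r,r'$ of the block. The wire with two left ends is mapped onto
$$[r,0],\dots,[r,w-1],[r',w-1],\dots,[r',0],$$
and the wire with two right ends onto
$$[r,2w-1],\dots,[r,w],[r',w],\dots,[r',2w-1].$$
Each of these paths has $2w$ cities and length 1.

- The long wire is mapped onto the path of Lemma 7, with $p_1\mapsto[1,0]$ and $q_{3N-1}\mapsto[0,2w-1]$.

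The $4N-2$ short wires fill the $4N-2$ rows of the block exactly. Hence the long wire has the right number of cities, and $\pi_U$ is a permutation. The wires have total length at most $(gM+4N-1)+(4N-2)$.

It remains to count the links. For $y\in\mathcal F$, the links at each terminal have total weight 1, so all links together have weight $4N-1$. A link costs 1 if its ends are on the same side, and $w$ otherwise.

The links $p_iq_i$, $p_ia_i$ and $h_ih_j$ never change sides. The link $a_jq_i$ has weight $y_{ij}$, and it changes sides exactly when $ij\in\delta(U)$. Thus the links cost
$$4N-1+(w-1)\,y(\delta(U)).$$
This proves (8), with $\gamma_U<gM+12N\le(g+1)M$. □

## 5 A worst-case comparison between bounds

By Lemma 9, a relaxation that certifies much more than $VdV$ must certify that every odd cut is crossed by a fixed positive amount. We now combine this observation with Theorems 2 and 5. Table 1 summarizes the outcome.

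| $1T$ | $VdV=HK$ | $Las_t$ | invariant $Q$ | $OPT$ |
|:-:|:-:|:-:|:-:|:-:|
| $g-1$ | $g$ | $\le g+1$ | $\le g+2$ | $2g-2$ |

*Table 1: The bounds for $D_{g,N,M}$ in units of $M$, for levels and sizes as in Theorems 10 and 11.*

**Theorem 10.** *Let $t\ge1$ and $N\ge6\kappa t$, with $\kappa$ as in Theorem 2. Then $Las_t(D_{g,N,M})\le(g+1)M$.*

*Proof.* Choose $U$ with $|U|=N/2-1$. Both $U$ and its complement are odd and have at least $\kappa(t+1)$ elements. Theorem 2 gives pseudo-expectations $\tilde{\mathbb E}_1,\tilde{\mathbb E}_2$ of degree $2t+2$ for the complete graphs on these two sets.

Define $\tilde{\mathbb E}$ on the monomials of degree at most $2t+2$ in the variables of $K_N$ as follows. A monomial that contains a variable of $\delta(U)$ gets the value 0. Any other monomial is a product $f_1f_2$ of monomials from the two sides, and gets the value $\tilde{\mathbb E}_1[f_1]\,\tilde{\mathbb E}_2[f_2]$.

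Apart from zero rows and columns, the moment matrix of $\tilde{\mathbb E}$ is a principal submatrix of the Kronecker product of the two moment matrices. Hence $\tilde{\mathbb E}$ is a pseudo-expectation. It satisfies (3) for $K_N$, because setting the variables of $\delta(U)$ to zero turns each equation into a trivial one or into an equation of one side.

Now put $\tilde{\mathbb E}'[f]:=\tilde{\mathbb E}[f\circ T]$ for polynomials $f$ in $x$. Since $T$ is affine, this is a pseudo-expectation of degree $2t+2$. We check the conditions of Definition 1.

Each polynomial $x(\delta(v))-2$ becomes $0$ or $y(\delta(i))-1$ under $T$. Each coordinate of $T$ is $0$, $1$, or a sum of distinct variables $y_{ij}$ with a common index $i$. So $x_e^2-x_e$ becomes a linear combination of polynomials $y_{ij}^2-y_{ij}$ and $y_{ij}y_{ij'}$ with $j\neq j'$. Thus all the equations are satisfied.

Let $\ell$ be affine and nonnegative on $\mathcal P$. By Lemma 8, $\ell\circ T$ is nonnegative on $\mathcal F$. Farkas' lemma gives
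$$\ell\circ T=\lambda_0+\sum_e\lambda_ey_e+\sum_i\mu_i\big(y(\delta(i))-1\big),\qquad\lambda_0,\lambda_e\ge0.$$
If $\deg f\le t$ and $\bar f:=f\circ T$, then (3) implies
$$\tilde{\mathbb E}'[\ell f^2]=\lambda_0\,\tilde{\mathbb E}[\bar f^{\,2}]+\sum_e\lambda_e\,\tilde{\mathbb E}[(y_e\bar f)^2]\ge0.$$

Finally, the vector with entries $\tilde{\mathbb E}[y_e]$ lies in $\mathcal F$ and vanishes on $\delta(U)$. By (8),
$$Las_t(D)=Las_t(D^{\pi_U})\le\gamma_U\le(g+1)M.\qquad\square$$

**Theorem 11.** *For every even $g\ge4$ there are $\alpha>0$ and $N_0$ with the following property. Let $D=D_{g,N,M}$ with $N\ge N_0$, and let $Q$ be a relaxation of size at most $2^{\alpha N}$. Then*
$$Q(D^\pi)\le(g+2)M$$
*for all but a fraction at most $2^{-\alpha N}$ of the permutations $\pi$. If $Q$ is invariant, this holds for every $\pi$.*

*Proof.* Put $\eta:=1/(2g)$. By Theorem 5 there is an $\alpha>0$, depending only on $g$, such that $A_{N,\eta}$ has psd rank at least $2^{3\alpha N}$ for all large even $N$. In the LP case, one may use the nonnegative rank throughout.

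Call $\pi$ *good* if $Q(D^\pi)>(g+2)M$. Suppose that the fraction $\beta$ of good permutations exceeds $2^{-\alpha N}$.

Choose $k:=\lceil N/\beta\rceil$ permutations $\sigma_1,\dots,\sigma_k$ independently and uniformly. For a fixed odd set $U$, the probability that no $\pi_U\sigma_i$ is good equals $(1-\beta)^k\le e^{-N}$. There are fewer than $2^N$ odd sets. So we can fix $\sigma_1,\dots,\sigma_k$ and assign to each $U$ an index $i$ for which $\pi_U\sigma_i$ is good.

Fix $i$. For each $U$ assigned to $i$, define
$$f_U(x):=\frac{D^{\pi_U\sigma_i}(x)-\gamma_U}{w-1}-\eta.$$
On $Q$ the numerator exceeds $M$, and $M/(w-1)>M/w=\eta$. Hence $f_U$ is nonnegative on $Q$.

If $y$ is a perfect matching, then $T(y)^{\sigma_i}$ is a tour by Lemma 8, and so it lies in $Q$. By (1) and (8),
$$f_U\big(T(y)^{\sigma_i}\big)=y(\delta(U))-\eta=A_{N,\eta}(U,y).$$
By Lemma 4, the rows assigned to $i$ form a matrix of psd rank at most $2^{\alpha N}+1$. Summing over $i$ gives
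$$2^{3\alpha N}\le k\,(2^{\alpha N}+1)\le(N2^{\alpha N}+1)(2^{\alpha N}+1),$$
which is false for large $N$. This proves the first assertion.

If $Q$ is invariant, then $Q(D^\pi)$ does not depend on $\pi$, and the second assertion follows. □

We can now state the main result in terms of the number of cities.

**Theorem 12.** *For every $\varepsilon>0$ there is a $c>0$ such that, for every sufficiently large power of two $n$, some nonnegative symmetric circulant matrix $D$ of order $n$, with four distinct stripe costs, satisfies*
$$OPT(D)\ge(2-\varepsilon)\,VdV(D),\qquad VdV(D)>0,$$
*and has the following properties.*

1. *$Las_t(D)\le(1+\varepsilon)VdV(D)$ for $1\le t\le c\sqrt n$.*
2. *$Q(D)\le(1+\varepsilon)VdV(D)$ for every invariant relaxation $Q$ of size at most $2^{c\sqrt n}$.*
3. *For every relaxation $Q$ of size at most $2^{c\sqrt n}$, one has $Q(D^\pi)\le(1+\varepsilon)VdV(D)$ for all but a fraction at most $2^{-c\sqrt n}$ of the permutations $\pi$.*

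*Proof.* Fix a power of two $g\ge\max\{4,2/\varepsilon\}$. Let $N$ be the largest power of two with $20gN\le\sqrt n$. Then $N>\sqrt n/(40g)$, so $N\ge\max\{4,N_0\}$ for large $n$.

The number $M:=n/(32g^2N)$ is a power of two and is at least $12N$. By (4), $D:=D_{g,N,M}$ has order $n$. The claims now follow from Theorems 6, 10 and 11, with
$$c:=\frac1{40g}\min\Big\{\alpha,\frac1{6\kappa}\Big\}.\qquad\square$$

Together with (2), this determines the worst-case ratio of every sequence of invariant relaxations that are contained in $\mathcal P$ and have size $2^{o(\sqrt n)}$. The supremum of $OPT(D)/Q(D)$ over circulant instances is exactly 2, as it is for $VdV$.

For the Lasserre hierarchy we may let $g$ grow with $n$, which gives a rate.

**Theorem 13.** *There is a constant $C$ such that, for every power of two $n\ge4$ and every $t\ge1$, some nonnegative symmetric circulant matrix $D$ of order $n$ has $Las_t(D)>0$ and*
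$$\frac{OPT(D)}{Las_t(D)}\ge2-\frac{Ct}{\sqrt n}.$$

*Proof.* Let $N$ be the least power of two with $N\ge6\kappa t$, and put $C:=1920\kappa$. Then $160N\le Ct$. If $\sqrt n<80N$, the right-hand side is negative, and any instance with positive distances will do.

Otherwise, let $g\ge4$ be the largest power of two with $20gN\le\sqrt n$, and put $M:=n/(32g^2N)\ge12N$. By Theorems 6 and 10, the ratio for $D_{g,N,M}$ is at least
$$\frac{2g-2}{g+1}>2-\frac4g>2-\frac{160N}{\sqrt n}.\qquad\square$$

Since the obstruction comes from matchings, one might try to remove it by imposing the blossom (2-matching) inequalities on $x$. These can be separated in polynomial time, but they are too numerous to be covered by Theorem 11. The averaging argument of [11, Theorem 2] shows that they do not help.

**Theorem 14.** *Let $\mathcal B$ be the convex hull of the 2-factors of $K_n$, and let $Q\subseteq\mathcal P$ be an invariant relaxation. Then $(Q\cap\mathcal B)(D)=Q(D)$ for $D=D_{g,N,M}$.*

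*Proof.* It suffices to consider points of $Q$ of length at most $OPT$. Averaging such a point over the rotations of $\mathbb Z_n$ gives a point $\bar x=\sum_p\xi_pB_p$ of $Q$ with the same length. Its coefficients are nonnegative and satisfy
$$\tfrac12\xi_{n/2}+\sum_{p<n/2}\xi_p=1.$$
Every edge outside stripe $g$ costs at least 1, and $OPT<n/2$. Hence $\xi_g\ge\frac12\ge\frac12\xi_{n/2}$.

Each $B_p$ with $p<n/2$ is a 2-factor. The rings have even length, so $B_g$ is the sum of two perfect matchings. Thus $B_{n/2}+\frac12B_g$ is the average of two 2-factors. It follows that
$$\bar x=\xi_{n/2}\big(B_{n/2}+\tfrac12B_g\big)+\big(\xi_g-\tfrac12\xi_{n/2}\big)B_g+\sum_{p\ne g,\,n/2}\xi_pB_p$$
is a convex combination of points of $\mathcal B$. □

## 6 Summary and concluding remarks

On the basis of their experiments, De Klerk and Dobre recommended the Van der Veen bound over the other three bounds that they studied. We have shown that its worst-case ratio of 2 is not improved by $o(\sqrt n)$ levels of the Lasserre hierarchy, nor by any invariant LP or SDP relaxation of size $2^{o(\sqrt n)}$.

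Zero costs and ties are not essential. Adding distinct amounts from $(0,1/n]$ to the stripe costs makes them positive and distinct, as assumed in [11]. This changes the length of each point of $\mathcal P$ by at most 1.

Some restriction on $n$ is needed, since $VdV$ is exact when $n$ is prime. The exceptional numberings in Theorem 11 cannot be excluded either. A relaxation tailored to the cyclic numbering may contain the valid inequality $D(x)\ge(2g-2)M$, and is then exact for this particular $D$. Our results therefore do not limit bounds that use the arithmetic of $\mathbb Z_n$ directly, and they do not limit approximation algorithms.

We do not know whether the exponent $\sqrt n$ is best possible. It arises because the block in Section 3 needs $\Theta(N)$ rows to hold the matching problem, and $\Omega(N)$ columns to make the chords negligible compared with the gap. It would be interesting to decide whether $O(\sqrt n)$ levels of the Lasserre hierarchy give a ratio bounded away from 2 on all circulant instances.
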